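# Robustly Satisfiable Belief-Space Temporal Logic Tasks Can Be Enforced Almost Surely under Sensor Attacks in Generic Multi-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control synthesis for Gaussian distribution temporal logic (GDTL) under sensor attacks. The existing probability-one guarantee is conditioned on estimation errors staying bounded forever, an event that can have probability zero. We remove the conditioning for generic control-affine systems with smooth bounded input fields and at least two unconstrained inputs. Suppose the prior covariance is positive definite and some bounded belief path from the prior satisfies the formula with a positive margin. Then one controller makes the belief of every extended Kalman filter satisfy the formula almost surely over the infinite horizon. This holds at every noise level and for every locally square-integrable attack, including attacks on all sensors. If the path has zero covariance and the initial uncertainty is small, the true state also satisfies the formula with probability at least $1-\epsilon$. Genericity cannot be dropped: for nondegenerate, fully actuated linear systems with $m$ fault patterns and robustly satisfiable tasks that confine the estimate to a bounded set and ignore the covariance, the optimal probability is exactly $1/m$.

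## I. Introduction

Robots and other cyber-physical systems are often given tasks that combine reaching, avoiding and repeating. Gaussian distribution temporal logic (GDTL) [2] expresses such tasks in terms of the *belief*, that is, the mean and covariance computed by a filter. Controllers can be derived from a finite abstraction or designed directly in the continuous space. In either case, an adversary that corrupts the sensors also corrupts the belief.

Niu, Li and Clark [1] proposed an abstraction-free method for this setting. They run one extended Kalman filter (EKF) for each set of sensors that may be attacked, and impose control barrier function (CBF) constraints on each. Their main result [1, Thm. 4] assumes that a common input can always improve the barrier functions of nearby filters. It asserts that the formula then holds with probability one, *conditioned on* the estimation errors staying below fixed thresholds at all times.

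This leaves the unconditional probability undetermined. Under persistent noise the conditioning event can have probability zero (Theorem 4). In addition, the invariance theorem [3, Thm. 3] used in the proof has since been refuted [4].

In this paper we obtain unconditional guarantees. In a nonlinear system, one input acts differently on different beliefs, so the controller can steer all filters at once and need not decide which to trust. It applies precomputed maneuvers on a clock that accelerates when the measurements move, so that each maneuver ends before noise or an attack can spoil it. As in [1], inputs are unconstrained. Under the smoothness and boundedness conditions of Assumption 1, and for locally square-integrable attacks, our contributions are as follows.

- We prove that a plan of maneuvers is executed almost surely (Theorem 1). For compact safe sets and an arbitrarily small margin, this recovers the conditional reach-avoid guarantee of [1] without using [3] (Proposition 1).
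- Our main result is Theorem 2. Under a Lie rank condition, suppose a bounded path from a positive definite prior satisfies the formula with a margin. Then *every* filter can be made to satisfy it with probability one. No conditioning, detectability, small noise or sensor redundancy is needed. The rank condition is generic when there are at least two inputs.
- For zero-covariance paths and small initial uncertainty, a weaker Lie condition also gives satisfaction by the true state with probability $1-\epsilon$. Inputs of size $O(\log((t+2)/\epsilon))$ suffice for this (Theorem 3). For bounded workspaces and nondegenerate noise, this order is optimal and $\epsilon=0$ is impossible (Proposition 2).
- For nondegenerate linear systems with $m$ fault patterns and a bounded workspace, no policy guarantees more than $1/m$. This value is attained for robustly satisfiable tasks on the mean under full actuation (Theorem 4).

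Section II discusses earlier work, and Section III gives the model and background. Section IV contains the results. Section V applies them to wheeled robots, and Section VI concludes.

## II. Related Work

The filter bank and pairwise test of [1] originate in [5] and are developed further in [6]. These methods rely on accurate estimates from the uncompromised sensors. Safety under attacks too severe for state reconstruction is studied in [7] for deterministic linear systems.

In the absence of attacks, finite-horizon safety probabilities under state estimation are bounded in [8], [9]. Bounded-horizon temporal logic tasks are solved with high probability by state feedback in [10]. Complete certificates for almost-sure temporal properties of a given diffusion appear in [11]. We know of no earlier unconditional probability-one guarantee for GDTL under sensor attacks.

Several of our tools are borrowed. Generic controllability of finitely many points by one input is proved in [12], [13]. Generic rank conditions for a single mean-covariance pair without measurements are given in [14]. Lemma 6 adapts the transversality argument of [12], [13] to several such pairs. Gains that diverge at a boundary come from funnel control [15] and reciprocal barriers [3], [4]. Our plans are a form of sequential composition [16], and contraction induced by open-loop inputs is studied in [17]. What we add is the almost-sure execution of such plans by a bank of attacked filters, and the resulting guarantees and limits for GDTL.

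## III. Preliminaries and Problem Formulation

### A. System Model

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $DX$ for the Jacobian of $X$. The belief space $\mathbb B$ consists of pairs $(x,P)$ with $x\in\mathbb R^n$ and $P\succeq0$, with distances measured by $\|(x,P)\|=\max\{|x|,\|P\|\}$. Balls, interiors and complements of belief sets are relative to $\mathbb B$.

The system is
$$dx_t=(f(x_t)+g(x_t)u_t)\,dt+\sigma_t\,dW_t,\qquad dy_t=(cx_t+a_t)\,dt+\nu_t\,dV_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, $y_t\in\mathbb R^q$ and $y_0=0$. Here $(W,V)$ is a standard Brownian motion for the underlying filtration. We set $Q_t=\sigma_t\sigma_t^\top$ and $R_t=\nu_t\nu_t^\top$.

An *attack* is any progressively measurable process $a$ with $\int_0^T|a_t|^2dt<\infty$ almost surely for every $T$. It may depend on the state, the inputs and the past noise. The *fault patterns* are distinct sets $r_1,\dots,r_m\subseteq\{1,\dots,q\}$. An attack has pattern $r_i$ if $\operatorname{supp}(a_t)\subseteq r_i$ for all $t$. We do not require an attack to have a pattern unless we say so.

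The following assumption is in force throughout.

**Assumption 1.** The map $f$ is $C^2$, the map $g$ is $C^\infty$, and $Df$, $g$, $Dg$ are bounded. The matrices $\sigma_t,\nu_t$ are deterministic, bounded and Lipschitz in $t$. The matrix $\nu_t$ has bounded inverse and is either constant or diagonal.

### B. Lie Brackets and Orbits

The *orbit* of a point under a family of vector fields is the set of points reached by following finitely many of the fields, each forward or backward in time. We use two standard consequences of the orbit theorem. The first is the Chow–Rashevskii theorem.

**Lemma 1** ([18]). *Consider a family of smooth vector fields on a connected manifold.*

1. *If the Lie algebra they generate spans every tangent space, there is only one orbit.*
2. *Every integral curve of an element of this Lie algebra lies in one orbit.*

Let $\mathfrak g$ be the real Lie algebra generated by the columns $g_1,\dots,g_p$ of $g$.

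**Definition 1.** Condition $(\mathrm R_N)$ holds on an open set if, for any $N$ distinct points $\xi_1,\dots,\xi_N$ in it, the map
$$X\mapsto\big(X(\xi_i),DX(\xi_i)\big)_{i=1}^N$$
sends $\mathfrak g$ onto $(\mathbb R^n\times\mathbb R^{n\times n})^N$. Condition $(\mathrm H)$ holds if, at each point $\xi$ of the set, $\mathfrak g$ spans $\mathbb R^n$ and contains a field $X$ with $X(\xi)=0$ and $DX(\xi)$ Hurwitz.

Clearly $(\mathrm R_{N+1})\Rightarrow(\mathrm R_N)\Rightarrow(\mathrm H)$.

A field $X$ lifts to $(X(x),DX(x)J)$ on $\mathbb R^n\times GL_n$, and to
$$\tilde X(x,P)=\big(X(x),\,DX(x)P+PDX(x)^\top\big)$$
on beliefs. Direct differentiation shows that both lifts preserve Lie brackets. We write $\tilde g(b)u=\sum_j[u]_j\tilde g_j(b)$.

A *maneuver* is a piecewise constant map $v:[0,1]\to\mathbb R^p$. We let $\Phi^v_s$ denote the flow of $db/ds=\tilde g(b)v(s)$. If $\phi^v_s$ is the flow of $dx/ds=g(x)v(s)$, then
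$$\Phi_s^v(x,P)=\big(\phi^v_s(x),\,D\phi^v_s(x)\,P\,D\phi^v_s(x)^\top\big).\tag{2}$$
Any finite concatenation of forward and backward flows of the $g_j$ becomes a maneuver after rescaling time.

### C. Extended Kalman Filter

Let $E_i$ delete the coordinates in $r_i$. Put $G_{t,i}=c^\top E_i^\top(E_iR_tE_i^\top)^{-1}E_i$, with $G_{t,i}=0$ if all coordinates are deleted. Filter $i$ has belief $b_{t,i}=(\hat x_{t,i},P_{t,i})$ and gain $K_{t,i}=P_{t,i}G_{t,i}$, and obeys
$$\begin{aligned}d\hat x_{t,i}&=(f(\hat x_{t,i})+g(\hat x_{t,i})u_t)\,dt+K_{t,i}(dy_t-c\hat x_{t,i}\,dt),\\ \dot P_{t,i}&=A_{t,i}P_{t,i}+P_{t,i}A_{t,i}^\top+Q_t-K_{t,i}cP_{t,i},\end{aligned}\tag{3}$$
where $A_{t,i}=D(f+gu_t)(\hat x_{t,i})$. The terms of (3) that contain the input are exactly $\tilde g(b_{t,i})u_t$.

The filter that omits $r_i\cup r_j$ has belief $b_{t,i,j}=b_{t,j,i}$. All filters start from one prior $b_0=(\hat x_0,P_0)$. By Assumption 1, solutions exist as long as $\int|u|\,dt$ is finite. Filter $i$ is *clean* if the attack has pattern $r_i$.

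### D. Gaussian Distribution Temporal Logic and Problem Formulation

GDTL formulas are generated by
$$\varphi::=\mathit{True}\mid l\le0\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U\,\varphi_2,\qquad l:\mathbb B\to\mathbb R.$$
A continuous belief path satisfies $l\le0$ at time $t$ if $l(b_t)\le0$. It satisfies $\varphi_1\,\mathcal U\,\varphi_2$ at $t$ if $\varphi_2$ holds at some $t'\ge t$ and $\varphi_1$ holds on $[t,t')$. Formulas are evaluated at time $0$, and $\Diamond$, $\Box$ are derived as usual. By induction on the formula, satisfaction is invariant under increasing homeomorphisms of $[0,\infty)$. We say that the *state* satisfies $\varphi$ if the path $(x_t,0)$ does.

We use robust satisfaction in the sense of [19].

**Definition 2.** For $\rho>0$, a *$\rho$-witness* of $\varphi$ is a bounded continuous path $w:[0,\infty)\to\mathbb B$ such that every continuous path with $\sup_t\|b_t-w(t)\|\le\rho$ satisfies $\varphi$. Its *tube* is the open $\rho$-neighborhood in $\mathbb R^n$ of the means of $w$.

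A *policy* chooses a locally integrable input from past outputs and, possibly, independent randomness drawn at time $0$. We state the problem of [1] with $\varphi$ evaluated on the clean belief.

**Problem 1.** Find a policy with the largest possible *value*
$$\min_i\ \inf_{a\text{ with pattern }r_i}\ \mathbb P(b_{\cdot,i}\models\varphi).$$

## IV. Solution Approach

We first show how to execute maneuvers under attack. We then decompose a formula into maneuvers and prove the main theorem. The last two subsections treat the true state and linear systems.

### A. Fault-Tolerant Execution of Maneuvers

A maneuver has nearly its nominal effect if it is short and the output moves little.

**Lemma 2.** *Let $\mathcal K\subset\mathbb B$ be compact and $\bar v,\eta>0$. Every sufficiently small $\delta\in(0,1]$ has the following property. Let $v$ be a maneuver with $|v|\le\bar v$, and let $t_1-t_0\le\delta$. Let $s:[t_0,t_1]\to[0,1]$ be increasing and $C^1$ with $s_{t_0}=0$, and apply $u_t=\dot s_tv(s_t)$.*

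1. *If $b_{t_0,i}\in\mathcal K$ and $|E_i(y_t-y_{t_0})|\le\delta$ on $[t_0,t_1]$, then $\|b_{t,i}-\Phi^v_{s_t}(b_{t_0,i})\|<\eta$ on $[t_0,t_1]$.*
2. *If $(x_{t_0},0)\in\mathcal K$ and $|\int_{t_0}^t\sigma\,dW|\le\delta$ on $[t_0,t_1]$, the same bound holds for the path $(x_t,0)$.*

*Proof.* The nominal trajectories from $\mathcal K$ and their $\eta$-neighborhoods lie in one ball, on which $\tilde g$ has a Lipschitz constant $L$. Note that $\int_{t_0}^{t_1}|u|\,dt\le\bar v$. We work up to the first time the distance reaches $\eta$.

For the first claim, (3) gives $\|\dot P\|\le\text{const}\cdot(1+|u|)$. Hence $K$ has bounded norm and total variation, uniformly in $v$, $s$ and $t_0$. Since $K=KE_i^\top E_i$, the integral
$$\int_{t_0}^tK_\tau\,dy_\tau=K_t(y_t-y_{t_0})-\int_{t_0}^t\dot K_\tau(y_\tau-y_{t_0})\,d\tau$$
is $O(\delta)$. The other terms of (3) without $u$ are bounded and act for time at most $\delta$. Thus
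$$b_{t,i}=b_{t_0,i}+\int_{t_0}^t\tilde g(b_{\tau,i})u_\tau\,d\tau+e_t,\qquad\|e_t\|\le L'\delta,$$
with a uniform constant $L'$. The path $\Phi^v_{s_t}(b_{t_0,i})$ solves this equation with $e=0$. By Gronwall's inequality the distance is at most $L'e^{L\bar v}\delta$, which is less than $\eta$ for small $\delta$.

For the second claim, the same equation holds with $e_t=(\int f\,d\tau+\int\sigma\,dW,\,0)$. ∎

To enforce the hypothesis on the output, we use the clock
$$\dot s_t=\lambda\left(1-\frac{|y_t-y_{t_0}|}{\delta}\right)^{-3},\qquad s_{t_0}=0,\qquad u_t=\dot s_t\,v(s_t).\tag{4}$$

**Lemma 3.** *Under any attack, the following holds almost surely, for all $t_0$, $v$ and $\lambda,\delta>0$. The clock (4) reaches $1$ at a time $t_1\le t_0+1/\lambda$, and $|y_t-y_{t_0}|<\delta$ on $[t_0,t_1]$. In particular, $u$ is bounded on this interval.*

*Proof.* Put $z_t=\int_0^ta\,d\tau+\int_0^t\nu\,dV$. By the Cauchy–Schwarz inequality and Kolmogorov's criterion, $z$ is almost surely locally Hölder of order $1/3$. Fix such a sample path.

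Between the finitely many breakpoints of $v$, the closed loop has locally Lipschitz coefficients and continuous additive forcing. Also $\int|u|\,dt\le\sup|v|$, so $x$ stays bounded. The solution therefore exists until the first time $t_1$ at which $s=1$ or $|y-y_{t_0}|=\delta$. Since $\dot s\ge\lambda$, we have $t_1\le t_0+1/\lambda$.

Because $x$ is bounded, $y$ is Hölder of order $1/3$ on $[t_0,t_1]$, with some constant $L$. If $|y_{t_1}-y_{t_0}|=\delta$, then
$$\dot s_t\ge\frac{\lambda\delta^3}{|y_{t_1}-y_t|^3}\ge\frac{\lambda\delta^3}{L^3(t_1-t)}.$$
The right side is not integrable, which contradicts $s\le1$. ∎

We next chain maneuvers together. To include the setting of [1], fix thresholds $\theta,\bar P\in(0,\infty]$. A family $(b_i)_{i\in I}$, with $I\subseteq\{1,\dots,m\}$, is *coherent* if $\|b_i-b_j\|\le\theta$ and $\|P_i\|\le\bar P$ for all $i,j\in I$. The main theorem uses $\theta=\bar P=\infty$.

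**Definition 3.** A *plan* is a sequence $(\mathcal O_k,\mathcal C_{k,1},\dots,\mathcal C_{k,m})_{k\ge0}$ that takes finitely many values and satisfies two conditions.

1. Each $\mathcal O_k\subseteq\mathbb B$ is open, each $\mathcal C_{k,i}\subseteq\mathcal O_k$ is closed, and $\mathcal C_{k,i}\cap\{\|P\|\le\bar P\}$ is compact.
2. For each coherent family with $b_i\in\mathcal C_{k,i}$, there is one maneuver $v$ such that, for all $i\in I$, the path $\Phi^v_s(b_i)$ stays in $\mathcal O_k$ and ends in the interior of $\mathcal C_{k+1,i}$.

The *margin* of $v$ for a family is the smallest of $1$, the distances from these paths to the complement of $\mathcal O_k$, and the distances from their endpoints to the complements of the $\mathcal C_{k+1,i}$. It is continuous in the family.

For each $k$ and $I$, the families in condition 2 form a compact set, and only finitely many cases occur. So there are a finite library $\mathcal V$ of maneuvers and $\eta>0$ such that every such family has a maneuver in $\mathcal V$ with margin at least $\eta$. Let $\bar v$ bound the library. Take $\delta$ from Lemma 2, with $\mathcal K$ the union of the compact sets in condition 1. Finally, choose rates $\lambda_k\ge1/\delta$ with $\lambda_k=O(k+1)$.

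> **Algorithm 1: Execution of a plan.** Set $I=\{1,\dots,m\}$. For $k=0,1,\dots$, run the following stage from time $t_k$.
>
> 1. Discard from $I$ each $i$ with $\|P_{t_k,i}\|>\bar P$, or with $\|b_{t_k,i}-b_{t_k,i,j}\|>\theta/2$ for some $j$.
> 2. Select, by a fixed measurable rule, $v\in\mathcal V$ with margin at least $\eta$ for $(b_{t_k,i})_{i\in I}$. Use $v=0$ if $I$ is empty.
> 3. Apply (4), started at $t_k$ with $\lambda=\lambda_k$. Let $t_{k+1}$ be the time at which $s=1$.

When $\theta=\bar P=\infty$, nothing is discarded and the pair filters are not needed.

**Theorem 1.** *Start Algorithm 1 at a bounded stopping time $t_0$ with $b_{t_0,i}\in\mathcal C_{0,i}$ for all $i$. Under any attack, almost surely, $t_k\to\infty$ and $u$ is locally bounded. Every filter retained in stage $k$ stays in $\mathcal O_k$ on $[t_k,t_{k+1}]$ and ends the stage in $\mathcal C_{k+1,i}$.*

*Proof.* By the triangle inequality through $b_{t_k,i,j}$, the retained filters form a coherent family. If they lie in their sets $\mathcal C_{k,i}$, step 2 is feasible. By Lemma 3 the stage lasts at most $\delta$, and the output moves by less than $\delta$. By Lemma 2 each retained belief stays at distance less than $\eta$ from its nominal path. The last assertion follows by induction on $k$.

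Suppose that $t_k\uparrow T<\infty$. We have $\int_{t_0}^{t_{k+1}}|u|\,dt\le(k+1)\bar v$. Since $g$ is bounded and $f$ has linear growth, Gronwall's inequality gives $|cx_t|\le L(k+1)$ on $[t_0,t_{k+1}]$. Here $L>0$ depends on the sample path but not on $k$. The process $z$ in the proof of Lemma 3 is uniformly continuous on $[0,T]$. For large $k$ it therefore moves by at most $\delta/4$ during stage $k$.

*Case I: $|y_t-y_{t_k}|\le\delta/2$ throughout the stage.* Then $\dot s\le8\lambda_k$, so $t_{k+1}-t_k\ge1/(8\lambda_k)$.

*Case II: the output moves by more than $\delta/2$.* Then $\int_{t_k}^{t_{k+1}}|cx_t|\,dt\ge\delta/4$, so $t_{k+1}-t_k\ge\delta/(4L(k+1))$.

In both cases the duration is at least a constant times $1/(k+1)$. The durations are then not summable, a contradiction. Hence $t_k\to\infty$, and Lemma 3 shows that $u$ is locally bounded. ∎

The barrier conditions of [1] produce plans. In the next statement, $\nabla h\cdot\tilde gu$ and $\nabla d\cdot\tilde gu$ are the quantities $\Lambda$ and $\Xi$ of [1, Thm. 3]. Each is required to be positive only where its constraint is active.

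**Proposition 1.** *Let $h,d$ be $C^1$ functions of the belief, and let $\mathcal S=\{h\ge0\}$ be such that $\mathcal S\cap\{\|P\|\le\bar P\}$ is compact. Suppose every coherent family in $\mathcal S$ admits an input $u$ with $\nabla h\cdot\tilde gu>0$ at the members where $h=0$, and $\nabla d\cdot\tilde gu>0$ at the members where $d\le0$. Then, within any open $\mathcal O\supseteq\mathcal S$, finitely many steps as in Definition 3 lead from $\mathcal S$ to $\mathcal S\cap\{d\ge0\}$. A further step leads from this set to itself.*

*Proof.* Put $\mathcal S^\alpha=\mathcal S\cap\{d\ge\alpha\}$. Choose $\alpha_0<0$ so that every coherent family in $\mathcal S$ lies in $\mathcal S^{\alpha_0}$.

Take $\alpha\in[\alpha_0,0]$ and a coherent family in $\mathcal S^\alpha$. A small positive multiple of $u$, used as a constant maneuver, keeps every member in $\mathcal O$ and ends with $h>0$ and $d>\alpha$. These strict inequalities persist, with positive slack, for nearby pairs of a level and a family. The pairs form a compact set. Hence there is $\eta'>0$ such that every pair has a maneuver within $\mathcal O$ ending with $h>0$ and $d>\alpha+\eta'$. Use levels from $\alpha_0$ to $0$ spaced by at most $\eta'$. ∎

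Consider an eventually periodic sequence of such reach-avoid sub-tasks, in which each target $\mathcal S\cap\{d\ge0\}$ lies in the next safe set. Concatenating the steps gives a plan. On the event that $\|b_{t,i}-b_{t,i,j}\|\le\theta/2$ and $\|P_{t,i}\|\le\bar P$ for all $t$ and $j$, filter $i$ is never discarded. If it starts in the first safe set, it then reaches every target in finite time, while staying in any prescribed neighborhoods of the safe sets. This is the conditional guarantee sought in [1].

### B. Decomposition of the GDTL Formula and Unconditional Satisfaction

We first reduce the formula to a sequence of overlapping balls.

**Lemma 4.** *Let $w$ be a $\rho$-witness of $\varphi$. There are waypoints $w_k$, drawn from a finite subset of the range of $w$, with $w_0=w(0)$ and $\|w_{k+1}-w_k\|\le3\rho/8$, such that the following holds. Let $\mathcal O_k$ be the open ball of radius $\rho/2$ about $w_k$. If $0=t_0<t_1<\cdots\to\infty$ and a continuous path lies in $\mathcal O_k$ on each $[t_k,t_{k+1}]$, then it satisfies $\varphi$.*

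*Proof.* Choose $0=\tau_0<\tau_1<\cdots\to\infty$ with $\|w(\tau)-w(\tau_k)\|\le\rho/8$ on $[\tau_k,\tau_{k+1}]$. The range of $w$ is bounded, so it has a finite $\rho/8$-net containing $w(0)$. Take $w_k$ in this net within $\rho/8$ of $w(\tau_k)$, with $w_0=w(0)$.

Reparametrize the given path piecewise linearly so that $t_k$ becomes $\tau_k$. It is then within $3\rho/4$ of $w$ at all times, and so satisfies $\varphi$. ∎

Condition $(\mathrm R_m)$ concerns distinct points, whereas the filters share a prior. The next lemma shows that measurement noise separates them and that no attack can prevent this.

**Lemma 5.** *Suppose $P_0\succ0$ and $G_{0,1},\dots,G_{0,m}$ are pairwise distinct. Let $\mathcal O\ni b_0$ be open, and apply $u=0$. There is a bounded stopping time $\tau$ of the output such that, under every attack, almost surely all $b_{t,i}$ lie in $\mathcal O$ with positive definite covariance on $[0,\tau]$, and the means $\hat x_{\tau,i}$ are pairwise distinct.*

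*Proof.* Choose $\eta>0$ so that beliefs within $\eta$ of $b_0$ lie in $\mathcal O$ and have positive definite covariance. Since $P_0$ is invertible, we may also require $PG_{t,i}\ne P'G_{t,j}$ whenever $i\ne j$, $t\le\eta$, and $P,P'$ are within $\eta$ of $P_0$.

Take $\delta\le\eta$ from Lemma 2, and run (4) from time $0$ with $v=0$ and $\lambda=1/\delta$. Let $\tau(\vartheta)\le\delta$ be the time at which $s=\vartheta$. By Lemmas 2 and 3, the beliefs stay within $\eta$ of $b_0$ until $\tau(1)$. The beliefs and the clock are measurable functions of the output path.

First consider the attack $a_t=-cx_t$, for which $dy=\nu\,dV$. For $i\ne j$, the semimartingale $\zeta=\hat x_i-\hat x_j$ has martingale part $\int(K_i-K_j)\nu\,dV$. Apply the occupation times formula [20] to each coordinate of $\zeta$ and sum. With $\|\cdot\|_F$ the Frobenius norm, this gives
$$\int_0^{\tau(1)}\mathbf 1\{\zeta_t=0\}\,\|(K_{t,i}-K_{t,j})\nu_t\|_F^2\,dt=0.$$
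The norm is positive, so $\zeta_t\ne0$ for almost every $t\le\tau(1)$. On each sample path the clock is Lipschitz and maps null sets to null sets. By Fubini's theorem there is a deterministic $\vartheta\in(0,1)$ such that the means are almost surely pairwise distinct at $\tau=\tau(\vartheta)$.

Under any other attack, $\int\nu^{-1}dy$ is a Brownian motion plus an adapted drift that is almost surely square integrable on $[0,\delta]$. The law of such a process is absolutely continuous with respect to Wiener measure [21, Thm. 7.4]. The exceptional set of output paths therefore still has probability zero. ∎

We next show that the rank condition is generic.

**Lemma 6.** *Let $p\ge2$. For a residual, hence dense, set of $g\in C^\infty(\mathbb R^n,\mathbb R^{n\times p})$ in the Whitney topology, $(\mathrm R_N)$ holds on $\mathbb R^n$ for every $N$.*

*Proof.* We use the multijet transversality theorem [22, Ch. II, Thm. 4.13]. It implies that, for a residual set of maps on $\mathbb R^n$, the jets at $N$ distinct points avoid a given submanifold of codimension greater than $Nn$.

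A common zero of $g_1,g_2$ has codimension $2n>n$, so generically there is none. Then at each point $g_1+\kappa g_2$ vanishes for at most one $\kappa$. Given $N$ points, some $\kappa\in\{0,\dots,N\}$ therefore makes $X=g_1+\kappa g_2$ nonzero at all of them.

Fix $\kappa$, and put $Y=g_2$, $M=N(n+n^2)$ and $L=M+Nn$. Form the $M\times L$ matrix whose columns list the values and Jacobians of $\operatorname{ad}_X^{2l}Y$ at the $N$ points, for $0\le l<L$. Let $\Sigma_\kappa$ be the set of multijets of order $2L$ for which $X$ is nonzero at all $N$ points and this matrix has rank less than $M$. This set is semialgebraic.

Fix the points and the jets of $X$, and choose coordinates near each point in which $X=\partial_1$. This changes the matrix by an invertible row transformation. Now $\operatorname{ad}_X^{2l}Y=\partial_1^{2l}Y$, so column $l$ consists of distinct derivatives of $Y$ of orders $2l$ and $2l+1$. The linear map from the jets of $Y$ to the matrix is therefore onto.

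Matrices of rank less than $M$ have codimension $L-M+1=Nn+1$. So $\Sigma_\kappa$ is a finite union of submanifolds of codimension greater than $Nn$, and is generically avoided. Intersect the resulting residual sets over all $\kappa$ and $N$. ∎

Boundedness of $g$ and $Dg$ is an open condition in this topology, so the same genericity holds within Assumption 1. We can now prove the main result.

**Theorem 2.** *Let $P_0\succ0$, and let $\varphi$ have a $\rho$-witness $w$ with $w(0)=b_0$. Suppose $(\mathrm R_m)$ holds on the tube of $w$. Then there is a deterministic policy, with almost surely locally bounded input, such that under every attack*
$$\mathbb P\big(b_{\cdot,i}\models\varphi\ \text{ for all } i=1,\dots,m\big)=1.$$
*In particular, Problem 1 has value one. If $p\ge2$, a generic $g$ satisfies the rank hypothesis for all formulas and all families of fault patterns simultaneously.*

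*Proof.* If $G_{0,i}=G_{0,j}$, then $G_{t,i}=G_{t,j}$ for all $t$. This is clear for constant $\nu$. For diagonal $\nu$, equality means that the rows of $c$ indexed by the symmetric difference of $r_i$ and $r_j$ vanish. Such filters coincide, and we keep one copy. We may thus assume that the $G_{0,i}$ are distinct.

Take $w_k$ and $\mathcal O_k$ from Lemma 4, and set $\theta=\bar P=\infty$. Let $\mathcal M_k$ be the set of tuples in $\mathcal O_k^m$ with positive definite covariances and pairwise distinct means. For $n\ge2$ it is connected, being a convex open set with finitely many subspaces of codimension $n$ removed. For $n=1$ its components are given by the order of the means.

For $P\succ0$, the map $A\mapsto AP+PA^\top$ is onto the symmetric matrices. By $(\mathrm R_m)$, the Lie algebra generated by the fields $(\tilde g_j,\dots,\tilde g_j)$ therefore spans every tangent space of $\mathcal M_k$. By Lemma 1, any two tuples in one component of $\mathcal M_k$ are joined within it by a maneuver.

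Cover $\mathcal M_0$ by countably many products $\mathcal C_{0,1}\times\cdots\times\mathcal C_{0,m}\subset\mathcal M_0$ of closed balls. We extend each product to a plan. For $k\ge1$, choose closed balls $\mathcal C_{k,i}$ of positive radius such that:

- their points are at distance less than $\rho/8$ from $w_k$ and have positive definite covariance;
- their sets of means are pairwise disjoint and, if $n=1$, ordered as for $k=0$;
- equal waypoints with $k\ge1$ receive equal balls.

The product of these balls lies in $\mathcal M_{k-1}\cap\mathcal M_k$. So every tuple in $\prod_i\mathcal C_{k,i}$ can be steered within $\mathcal M_k$ to the centers of the $\mathcal C_{k+1,i}$. A subfamily can be completed to such a tuple. Hence Definition 3 is satisfied.

The policy applies $u=0$ until the time $\tau$ of Lemma 5, with $\mathcal O=\mathcal O_0$. Almost surely the tuple of beliefs then lies in $\mathcal M_0$. The policy picks the first product containing it and runs Algorithm 1 on the corresponding plan.

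No filter is discarded. By Theorem 1, almost surely $t_k\to\infty$, and every belief lies in $\mathcal O_0$ on $[0,t_1]$ and in $\mathcal O_k$ on $[t_k,t_{k+1}]$ for $k\ge1$. Lemma 4 gives the claim. The final assertion is Lemma 6. ∎

Satisfiability from $b_0$ is necessary for any policy to succeed. For generic systems, Theorem 2 thus asks of the formula only that it be satisfiable by a bounded path with a margin. The attack may change its support and may cover every sensor.

### C. Satisfaction by the System State

Theorem 2 concerns beliefs, as GDTL does, and does not assert that they are accurate. The next result also controls the true state. The bounded-error event, on which [1] conditions, becomes a conclusion.

**Theorem 3.** *Let $\varphi$ have a $\rho$-witness $w=(\gamma,0)$, and suppose $(\mathrm H)$ holds on its tube. There is $\chi>0$, depending only on $g$, $w$ and $\rho$, with the following property. If $\|b_0-w(0)\|\le\chi$ and $|x_0-\gamma(0)|\le\chi$, then for every $\epsilon\in(0,1)$:*

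1. *There is a policy such that, under every attack, all $m$ beliefs satisfy $\varphi$ almost surely. With probability at least $1-\epsilon$, the state also satisfies $\varphi$ and $|x_t-\hat x_{t,i}|\le\rho$ for all $t$ and $i$.*
2. *There is an open-loop input with $|u_t|\le L\log((t+2)/\epsilon)$ such that, under every attack, the state and all clean beliefs satisfy $\varphi$ with probability at least $1-\epsilon$. The constant $L$ does not depend on $t$, $\epsilon$ or the attack.*

*Proof.* Take $w_k=(\xi_k,0)$ and $\mathcal O_k$ from Lemma 4. Let $B_k\subset\mathbb R^n$ be the open ball of radius $\rho/2$ about $\xi_k$.

By Lemma 1, some maneuver takes $\xi_k$ to $\xi_{k+1}$ within $B_k$. Let $J$ be the Jacobian of its flow at $\xi_k$. Let $X$ be the field that $(\mathrm H)$ provides at $\xi_k$. Its lift to $B_k\times GL_n$ has the integral curve $T\mapsto(\xi_k,e^{T\,DX(\xi_k)})$. By the second part of Lemma 1, for each $T$ some maneuver takes $\xi_k$ to itself within $B_k$ with Jacobian $e^{T\,DX(\xi_k)}$.

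Concatenating the two, with $T$ large, gives a maneuver $v_k$ from $\xi_k$ to $\xi_{k+1}$ whose Jacobian satisfies $\|Je^{T\,DX(\xi_k)}\|\le1/4$. Only finitely many different $v_k$ are needed.

Let $\mathcal C_k$ be the closed ball of radius $\chi$ about $w_k$. For small $\chi$, the nominal paths from $\mathcal C_k$ stay in $\mathcal O_k$, and $\|D\phi_1^{v_k}\|\le1/2$ within distance $\chi$ of $\xi_k$. By (2), these paths end within $\chi/2$ of $w_{k+1}$. So $\mathcal C_{k,i}=\mathcal C_k$ defines a plan with $\theta=\bar P=\infty$, and the $v_k$ have a common positive margin $\eta$ on the whole of the sets $\mathcal C_k$. Fix the corresponding $\bar v$ and $\delta$. Run Algorithm 1 from $t_0=0$ with these maneuvers and the rates
$$\lambda_k=\Lambda\log\frac{k+2}{\epsilon}.$$

We now choose $\Lambda$. Let $M_t=(\int_0^t\sigma\,dW,\int_0^t\nu\,dV)$, of dimension $N=n+q$. Let $\bar\sigma^2$ bound the quadratic variation rate of each coordinate, and let $L_0$ bound $|cx|$ on the tube. Take $\Lambda$, independent of $\epsilon$, such that
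$$\Lambda\log2\ge\frac{1+2L_0}{\delta},\qquad\frac{\Lambda\delta^2}{8N\bar\sigma^2}\ge2+\log_2(2N).$$
Each $t_k$ is a bounded stopping time. The exponential martingale inequality, applied to each coordinate, gives
$$\mathbb P\Big(\sup_{0\le\tau\le1/\lambda_k}|M_{t_k+\tau}-M_{t_k}|>\frac\delta2\Big)\le2N\exp\Big(-\frac{\delta^2\lambda_k}{8N\bar\sigma^2}\Big)\le\frac{\epsilon}{(k+2)^2}.\tag{5}$$
With probability at least $1-\epsilon$, none of these events occurs. Stage $k$ lasts at most $1/\lambda_k$. The second part of Lemma 2 then shows by induction that $(x_t,0)$ starts stage $k$ in $\mathcal C_k$ and stays in $\mathcal O_k$. By Theorem 1 the beliefs do so almost surely. Lemma 4 and $\operatorname{diam}B_k=\rho$ prove the first claim.

For the second claim, replace (4) by $\dot s=\lambda_k$. The times $t_k$ are deterministic and tend to infinity. The bound (5) and the argument for the state are unchanged. On the same event, a clean filter satisfies
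$$|E_i(y_t-y_{t_k})|\le L_0/\lambda_k+\delta/2\le\delta$$
during stage $k$. By Lemma 2 it follows the plan as well.

Finally, during stage $k$ we have $t\ge k/\lambda_k$ and $\lambda_k\ge1$, so $k+2\le\lambda_k(t+2)$. Using $\Lambda\log\lambda\le\lambda/2+\Lambda\log(2\Lambda)$, we obtain
$$\lambda_k\le2\Lambda\log\frac{t+2}{\epsilon}+2\Lambda\log(2\Lambda).$$
Since $|u_t|\le\bar v\lambda_k$, the input bound follows. ∎

For bounded workspaces and nondegenerate process noise, neither the failure probability nor the logarithm can be removed.

**Proposition 2.** *Let $Q_t\succeq\beta I$ with $\beta>0$, let $\mathcal D\subset\mathbb R^n$ be bounded, and let $a=0$.*

1. *No policy keeps $x_t\in\mathcal D$ on $[0,1]$ almost surely.*
2. *Let $T\ge1$ and $0<\epsilon\le1/2$. Suppose an adapted input, possibly using the exact state, satisfies $|u|\le\bar u$ and keeps $x_t\in\mathcal D$ on $[0,T]$ with probability at least $1-\epsilon$. Then $1+\bar u\ge L^{-1}\log(T/(4\epsilon))$, where $L$ depends only on the model and $\mathcal D$.*

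*Proof.* Suppose the first claim fails. Then $cx$ is bounded on $[0,1]$. By Girsanov's theorem there is an equivalent measure under which $(W,\int\nu^{-1}dy)$ is a standard Brownian motion. Under this measure $Z=\int_0^1\sigma\,dW$ is a nondegenerate Gaussian vector independent of $u$. But (1) gives, almost surely,
$$|Z|\le\operatorname{diam}\mathcal D+\sup_{\mathcal D}|f|+\sup\|g\|\int_0^1|u|\,dt.$$
The right side is finite and independent of $Z$, which is impossible.

For the second claim, put $\kappa=1+\sup_{\mathcal D}|f|+\bar u\sup\|g\|$. For integers $0\le j<\lfloor T\rfloor$, let $Z_j$ be the first coordinate of $\int_j^{j+1/\kappa}\sigma\,dW$. These are independent centered Gaussians with variance at least $\beta/\kappa$.

Staying in $\mathcal D$ forces $|Z_j|\le\operatorname{diam}\mathcal D+1$ for all $j$. Each inequality fails with probability at least $e^{-L'\kappa}$, where $L'$ depends only on $\beta$ and $\mathcal D$. Hence $1-\epsilon\le\exp(-e^{-L'\kappa}T/2)$. Since $-\log(1-\epsilon)\le2\epsilon$, we get $L'\kappa\ge\log(T/(4\epsilon))$. ∎

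### D. The Optimal Probability for Linear Systems

In a linear system the input cannot change the differences between estimates. The conclusion of Theorem 2 then fails for $m\ge2$, however small the noise.

**Theorem 4.** *Let $f(x)=Ax$, and let $g,\sigma,\nu$ be constant, with $Q\succ0$ and $\nu$ diagonal. Suppose $c$ has no zero row and each pair $(A,E_ic)$ is detectable. Let $\varphi$ imply $\Box(\hat x\in\mathcal D)$ for a bounded set $\mathcal D$.*

1. *Under any policy and $a=0$, almost surely every error $x_t-\hat x_{t,i}$ is unbounded and at most one of the $m$ beliefs satisfies $\varphi$. Hence every policy has value at most $1/m$.*
2. *Suppose also that $g$ has rank $n$, the predicates involve only the mean, and $\varphi$ has a witness starting at $b_0$. Then a randomized policy has value exactly $1/m$.*

*Proof.* The covariances are deterministic. By detectability and $Q\succ0$, they converge to matrices $P_i\succ0$. The limiting gain is $K_i=P_ic^\top R^{-1}E_i^\top E_i$, whose column $l$ is nonzero exactly when $l\notin r_i$. So the $K_i$ are pairwise distinct.

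With $a=0$, the errors $e_i=x-\hat x_i$ satisfy
$$de_{t,i}=(A-K_{t,i}c)e_{t,i}\,dt+\sigma\,dW_t-K_{t,i}\nu\,dV_t$$
under every policy. Fix $i\ne j$. Given the past at time $t$, the vector $e_{t+\tau,i}-e_{t+\tau,j}$ is Gaussian with deterministic covariance. As $t\to\infty$, this covariance converges to
$$\tau(K_i-K_j)R(K_i-K_j)^\top+O(\tau^2),$$
which is nonzero for a small fixed $\tau$.

Some coordinate thus has conditional variance bounded below for large $t$. For each $\ell$, its conditional probability of lying in $[-\ell,\ell]$ is bounded away from one, whatever its conditional mean. Iterating over successive intervals of length $\tau$ shows that $\hat x_j-\hat x_i=e_i-e_j$ is almost surely unbounded. The same argument applies to $e_i$, with limiting covariance $\tau(Q+K_iRK_i^\top)+O(\tau^2)$.

Two estimates therefore cannot both remain in $\mathcal D$, and $\sum_i\mathbb P(b_{\cdot,i}\models\varphi)\le1$. The attack $a=0$ has every pattern, so the value is at most $1/m$.

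For the second claim, choose $i$ uniformly at random and run Algorithm 1 on filter $i$ alone, with $\theta=\infty$ and $\bar P=\sup_t\|P_{t,i}\|<\infty$. Let $\xi_k$ be the means of the waypoints in Lemma 4. Use the sets
$$\mathcal O_k=\{|\hat x-\xi_k|<\rho/2\},\qquad\mathcal C_k=\{|\hat x-\xi_k|\le\rho/16\}.$$
Since $g$ has rank $n$, straight segments to $\xi_{k+1}$ make this a plan. The filter is never discarded, and the predicates ignore its covariance. By Theorem 1 and Lemma 4, it satisfies $\varphi$ almost surely under every attack. Each filter is chosen with probability $1/m$. ∎

## V. Case Study

We revisit the two wheeled robots of [1]. Each has position $(x_1,x_2)$ and heading $\psi$. Put
$$F=\cos\psi\,\partial_1+\sin\psi\,\partial_2,\qquad Y=\tanh x_1\,\partial_1+\tanh x_2\,\partial_2,$$
and consider $f=0$ with input fields
$$g_1=F+\kappa\,(Y+\sin2\psi\,\partial_\psi),\qquad g_2=\partial_\psi.$$
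For $\kappa=0$ this is the unicycle of [1]. For $\kappa\ne0$, the speed command also causes a position-dependent slip and a heading-dependent turn.

We verify $(\mathrm H)$ for every $\kappa\ne0$. The operator $\operatorname{ad}_{g_2}^2$ has eigenvalues $-1$, $0$ and $-4$ on $F$, $Y$ and $\sin2\psi\,\partial_\psi$, respectively. So each of these fields lies in $\mathfrak g$. One more bracket with $g_2$ gives $F^\perp=-\sin\psi\,\partial_1+\cos\psi\,\partial_2$ and $\cos2\psi\,\partial_\psi$. The fields $F,F^\perp,\partial_\psi$ span $\mathbb R^3$.

At a point $(x^*,\psi^*)$, choose constants with $\alpha F+\alpha'F^\perp=Y$ there. Then
$$X=-Y+\alpha F+\alpha'F^\perp-\sin(2\psi-2\psi^*)\,\partial_\psi\in\mathfrak g$$
vanishes at that point. Its Jacobian is triangular with diagonal $(-\operatorname{sech}^2x_1^*,-\operatorname{sech}^2x_2^*,-2)$, and so is Hurwitz. Adding the corresponding fields of the two robots gives $(\mathrm H)$ on $\mathbb R^6$.

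The task in [1] is
$$\varphi=\Diamond(\mathit{dest1a}\wedge\Diamond\mathit{dest1b})\wedge\Diamond\mathit{dest2}\wedge\Box\neg\mathit{Obs}\wedge\Box(\operatorname{tr}P\le0.9).$$
Suppose the obstacles are closed, and each destination is open and reachable through free space. A zero-covariance path that visits the destinations and then stops is a witness for small $\rho$. By Theorem 3, for $\kappa\ne0$ and small initial uncertainty, all beliefs satisfy $\varphi$ almost surely. The robots themselves do so with probability at least $1-\epsilon$. This holds at every noise level, even if every sensor is attacked.

For $\kappa=0$ we have $\operatorname{tr}Dg_j=0$. If $Q_t\succeq\beta I$, $P\succ0$ and $\operatorname{tr}P\le0.9$, then (3) gives
$$\frac{d}{dt}\log\det P=\operatorname{tr}(P^{-1}Q_t)-\operatorname{tr}(G_{t,i}cP)\ge40\beta-0.9\,\|G_{t,i}c\|.$$
For sufficiently noisy sensors the right side is bounded below by a positive constant. The covariance constraint then eventually fails under every policy, even without an attack.

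## VI. Conclusion

Under Assumption 1 and a positive definite prior, generic systems with at least two inputs can enforce every GDTL formula that has a bounded robust witness from the prior. The guarantee holds with probability one under every locally square-integrable sensor attack, without conditioning. With a zero-covariance witness and small initial uncertainty, it extends to the true state with probability $1-\epsilon$. For the linear systems and tasks of Theorem 4, the optimal probability is $1/m$.

The probability-one guarantees use unconstrained inputs, and an attacker can provoke large ones. The maneuvers come from the orbit theorem and compactness, and we have not bounded their number or length. Computing them efficiently remains open.
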